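# TESTING NONLINEAR NONSTATIONARITY AGAINST NONLINEAR STATIONARITY IN NONEXPLOSIVE AUTOREGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether nonstationarity can be tested against stationarity in an autoregression of order $p$ when both hypotheses are nonparametric. The errors are i.i.d., with given bounds on an exponential moment and on the Fisher information after standardization. The conditional mean is Lipschitz and nonexplosive, meaning that the joint spectral radius $\lambda$ of its companion matrices is at most one. We prove that every such model either is geometrically ergodic, with sample range $O(\log T)$, or spreads at least at the rate $\sqrt T$ of a random walk. We then construct a test whose size tends to zero uniformly over all nonstationary models in the class and which is consistent against all stationary ones. No consistent test exists if the bound on $\lambda$ is raised by any amount. Given a bound on impulse responses and the error variance, the sample size needed in the worst case is of the order of the ratio of the stationary variance to the error variance. For one lag we find a least favorable null model and explicit asymptotic critical values.

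## 1. Introduction

Since Dickey and Fuller (1979), unit root tests have been used to decide whether a time series is stationary. In a linear model without explosive roots, nonstationarity and the presence of a unit root are the same thing. In a nonlinear model they are not. The process $X_t=\max(X_{t-1},0)+u_t$ is neither a random walk nor stationary, so rejecting the random walk does not establish stationarity.

Gao, King, Lu and Tjøstheim (2009) state the aim of testing nonlinear nonstationarity against nonlinear stationarity. Their alternative is nonparametric, but their null hypothesis is the random walk, and they leave models with several lags for later work. The kernel test of Wang and Phillips (2012) also has a parametric null. Other studies treat particular nonlinear forms, such as thresholds [Caner and Hansen (2001)], smooth transitions [Kapetanios, Shin and Snell (2003)] and bounds [Cavaliere (2005)]. Myklebust, Karlsen and Tjøstheim (2012) propose null recurrence as the nonlinear counterpart of a unit root.

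The closest work to ours is Bandi and Corradi (2014), who build asymptotic tests for Harris recurrent processes from the divergence rates of occupation times. We know of no consistent test whose size is controlled uniformly over a nonparametric class of nonstationary autoregressions with several lags. The obstacle is that stationarity is ordinarily decided by the behavior of the conditional mean at infinity, where there are no data.

Consider the model

$$X_t=g(X_{t-1},\dots,X_{t-p})+u_t,\qquad t=1,\dots,T, \tag{1.1}$$

where $g$ is an unknown Lipschitz function and $\{u_t\}$ is i.i.d. Put $Z_t=(X_t,\dots,X_{t-p+1})'$, and suppose that $Z_0$ is also observed. We call the model *stationary* if the Markov chain $\{Z_t\}$ has an invariant probability measure. The testing problem is

$$H_0:\ \text{(1.1) is not stationary}\qquad\text{against}\qquad H_1:\ \text{(1.1) is stationary}. \tag{1.2}$$

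Write $|\cdot|$ for the maximum norm and for the matrix norm it induces. Let $\mathcal D$ be the closed convex hull of the gradients of $g$, and let $A(a)$ be the companion matrix with first row $a'$. Set $M_0=1$ and

$$M_n=\max_{a^{(1)},\dots,a^{(n)}\in\mathcal D}|A(a^{(n)})\cdots A(a^{(1)})|,\qquad \lambda(g)=\lim_{n\to\infty}M_n^{1/n},\qquad M(g)=\sup_{n\ge0}M_n .$$

The joint spectral radius $\lambda(g)$ [Rota and Strang (1960)] is the nonlinear version of the modulus of the largest root, and $M(g)$ bounds all impulse responses. The condition $\lambda(g)<1$ and its refinements are familiar sufficient conditions for stationarity [Liebscher (2005), Duffy, Mavroeidis and Wycherley (2023)]. We assume $\lambda(g)\le1$, which in a linear model excludes only explosive roots.

Under Assumption 2.1 on the errors, we obtain the following results.

(i) The separation between stationary and integrated series survives without linearity. If $\lambda(g)\le1$, the model is either geometrically ergodic or at least diffusive.

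(ii) On the class $\lambda(g)\le1$, problem (1.2) has a consistent test whose size tends to zero uniformly. For every $\bar\lambda>1$, it has no consistent test on the class $\lambda(g)\le\bar\lambda$.

(iii) Given a bound on $M(g)$, a sample of order $\operatorname{var}(X_t)/\operatorname{var}(u_t)$ suffices to detect stationarity, provided that $\operatorname{var}(u_t)$ is known or $p\le2$. The same order is already necessary in the Gaussian AR(1) model.

(iv) For $p=1$ and $\lambda(g)\le1$ we characterize $H_0$, and we show that the reflected random walk is asymptotically least favorable for our test.

The main step is a finite-time criterion. If a nonexplosive autoregression is likely to stay in a bounded interval for long enough, then it has an invariant probability measure. How long is enough does not depend on $g$.

Several ideas are borrowed. The sample range has been used to test for unit roots by Cavaliere (2001) and Aparicio, Escribano and Sipols (2006). Lemma A.2 is a discrete version of the coupling by change of measure of Arnaudon, Thalmaier and Wang (2006). Our dichotomy is also related in spirit to two results on nonnegative curvature. Milman (2009) shows that under convexity weak concentration implies a spectral gap, and Münch and Salez (2023) show that nonnegatively curved finite chains move at least diffusively until they mix. Both start from a given stationary measure, whereas here its existence is the question.

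Section 2 proves the dichotomy, and Section 3 studies the tests. Section 4 works out two examples, and Section 5 treats vector models and lists open problems. The lemmas are proved in the Appendix.

## 2. Nonparametric unit root dichotomy

Fix $p\ge1$ and $\kappa\ge2$.

**Assumption 2.1.** (i) $u_t=\sigma\varepsilon_t$ with $\sigma>0$. The $\varepsilon_t$ are i.i.d. and independent of $Z_0$, with mean zero, variance one and $E\exp(|\varepsilon_1|/\kappa)\le2$.

(ii) $\varepsilon_1$ has an absolutely continuous density $f$ with $\int (f')^2/f\le\kappa$.

**Assumption 2.2.** $g$ is Lipschitz and $\lambda(g)\le1$.

**Remark 2.1.** The density $f$ is unknown and need not be symmetric or positive. Assumption 2.2 covers all linear models without explosive roots, including those with seasonal or repeated unit roots. It covers every $g$ with $|g(y)-g(z)|\le|y-z|$, for which $M(g)=1$. It does not cover discontinuous threshold models. If $g$ depends on the first lag only, then $\lambda(g)$ is its Lipschitz constant. Redundant lags do not change $\lambda(g)$, so $p$ need only be an upper bound on the order.

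Let $P_z$ be the law of the chain started at $z$, let $P^t(z,\cdot)$ be its transition kernel, and let $d_{TV}$ be the total variation distance, with values in $[0,1]$. Our statistic is the sample range

$$R_T=\max_{1-p\le s,t\le T}|X_t-X_s| .$$

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold.*

(i) *Under $H_1$, $M(g)<\infty$. The invariant law is unique and has exponential tails, the chain is geometrically ergodic, and $R_T=O(\log T)$ almost surely from every initial value.*

(ii) *Under $H_0$, there is $c_g>0$ such that, for all $T\ge1$ and $r\ge1$,*

$$\sup_zP_z(R_T\le\sigma r)\le\tfrac32\exp(-c_gT/r^2).$$

Outside Assumption 2.2 there are intermediate cases, such as the subgeometrically ergodic autoregressions of Meitz and Saikkonen (2022).

To control the size of a test we need a bound whose constant does not depend on $g$.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold. There is $c>0$, depending only on $p$ and $\kappa$, such that under $H_0$, for all $T\ge1$ and $r\ge1$,*

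$$\sup_zP_z(R_T\le\sigma r)\le\frac32\exp\left(-\frac{cT}{r^2\min\{M(g),r^2\}^2}\right)\le\frac32\exp\left(-\frac{cT}{r^6}\right). \tag{2.1}$$

Under $H_1$, denote the invariant law by $\pi$ and put $\bar z=E_\pi Z_0$ and $v=\operatorname{var}_\pi(X_0)/\sigma^2\ge1$. The next result shows that $v$ controls the tails, the mixing time and the range.

**Theorem 2.3.** *Let Assumption 2.1 and $H_1$ hold, and let $M(g)\le M<\infty$. Then $v<\infty$, and there are $c,C>0$, depending only on $p,\kappa$ and $M$, such that*

$$E_\pi\exp\left(\frac{c|Z_0-\bar z|}{\sigma\sqrt v}\right)\le C,\qquad d_{TV}(P^t(z,\cdot),\pi)\le C\exp\left(\frac{C|z-\bar z|}{\sigma\sqrt v}-\frac{ct}{v}\right) \tag{2.2}$$

*for all $z$ and $t$, and*

$$E_\pi R_T^4\le C\sigma^4vT\qquad\text{for all }T\ge v. \tag{2.3}$$

Replacing $X_t$ by $X_t/\sigma$ leaves $\mathcal D$ unchanged, so we take $\sigma=1$ in all proofs. The proofs distinguish two cases according to the size of

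$$\mu(g)=\min_{|\zeta|=1}\max_{a\in\mathcal D}|\chi_a(\zeta)|,\qquad\text{where }\chi_a(\zeta)=1-\sum_{j=1}^pa_j\zeta^j . \tag{2.4}$$

This number measures how far the linearizations of $g$ are from sharing a unit root. If it is small, the process spreads at the corresponding frequency. If it is not, impulse responses are bounded and a coupling argument applies.

**Proof of Theorem 2.2.** We claim that

$$\sup_zP_z(R_n\le r)\le2/3\qquad\text{for some }n\le Cr^2\min\{M(g),r^2\}^2, \tag{2.5}$$

where $C$ depends only on $p$ and $\kappa$. The Markov property then gives $P_z(R_T\le r)\le(2/3)^{\lfloor T/n\rfloor}$, which implies (2.1).

Let $n_0=\lceil K_0r^2\rceil$, with $K_0$ from Lemma A.5. If $\mu(g)\le1/n_0$, that lemma gives (2.5) with $n=n_0$.

Otherwise Lemma A.4 gives $M:=M(g)\le Cn_0\le C'r^2$. Take $m=\lceil KM^2r^2\rceil$. Then $\log m\le\log(2K)+C''r$, so (A.4) holds once $K$ is large in terms of $p$ and $\kappa$. Under $H_0$, Lemma A.3 shows that $P_z(R_{mp}\le r)<2/3$ for all $z$. Since $M\le C'r^2$, this proves (2.5). □

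**Proof of Theorem 2.3.** The hypothesis of Lemma A.6 holds with $z=0$ and some finite $s$. Hence $\pi$ has exponential tails and $v<\infty$. By Chebyshev's inequality, the hypothesis also holds with $z=\bar z$ and $s=(pv/\eta)^{1/2}$. With this choice Lemma A.6 gives (2.2), and Lemma A.7 gives (2.3). □

**Proof of Theorem 2.1.** Suppose first that $M(g)=\infty$. Then $\mu(g)=0$ by Lemma A.4, so Lemma A.5 applies for every $r\ge1$. The Markov property gives the bound in (ii). Moreover, an invariant law $\pi$ would satisfy

$$1-2P_\pi(|X_0|>r/2)\le P_\pi(|X_n-X_0|\le r)\le2/3,\qquad n=\lceil K_0r^2\rceil,$$

which fails for large $r$. Thus $H_1$ implies $M(g)<\infty$.

Now let $M(g)<\infty$. Part (ii) follows from Theorem 2.2. In (i), the statements on uniqueness, tails and ergodicity follow from (2.2). By (2.2) and the Borel–Cantelli lemma, a stationary solution satisfies $|Z_t|=O(\log t)$ almost surely. By (A.1), any other solution driven by the same errors stays within a bounded distance of it. □

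## 3. Test procedures and asymptotic theory

Under Assumption 2.2, the eigenvalues of each $A(a)$ with $a\in\mathcal D$ lie in the closed unit disc. Hence $|a_j|\le\binom pj$, and $g$ has Lipschitz constant at most $L=2^p$. We estimate the scale by

$$\widehat\sigma_T^2=\min_h\frac1T\sum_{t=1}^T\{X_t-h(Z_{t-1})\}^2,$$

where $h$ ranges over all $L$-Lipschitz functions. This is a convex quadratic program in the $T$ fitted values. Since $h=g$ is allowed,

$$\widehat\sigma_T^2\le\frac1T\sum_{t=1}^Tu_t^2,\qquad\text{and hence}\qquad P_z(\widehat\sigma_T>2\sigma)\le CT^{-2}. \tag{3.1}$$

The last bound is Markov's inequality for the fourth moment of $\sum(\varepsilon_t^2-1)$, and $C$ depends only on $\kappa$.

**Theorem 3.1.** (i) *Let Assumptions 2.1 and 2.2 hold, and reject $H_0$ when*

$$R_T\le\widehat\sigma_T(\log T)^2. \tag{3.2}$$

*The probability of rejection under $H_0$ is at most $CT^{-2}$, where $C$ depends only on $p$ and $\kappa$. Under $H_1$, from every initial value, the test almost surely rejects for all large $T$.*

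(ii) *Replace Assumption 2.2 by the condition that $g$ is Lipschitz with $\lambda(g)\le\bar\lambda$, where $\bar\lambda>1$. Let $Z_0=0$, let the errors be standard normal, and let $0\le\alpha<1$. Every test of level $\alpha$ then has power at most $\alpha$ against every alternative in which $g$ depends on the first lag only, including white noise. Moreover, no sequence of tests $\phi_T$ satisfies $\limsup E\phi_T\le\alpha$ for each null model and $E\phi_T\to1$ for each alternative.*

Part (ii) is a counterpart of the impossibility results known for processes with unrestricted serial dependence [Müller (2008)].

**Proof.** (i) For $T\ge3$, (2.1) and (3.1) bound the probability of rejection under $H_0$ by

$$\tfrac32\exp\{-cT/(2\log^2T)^6\}+CT^{-2}.$$

Under $H_1$ we have $R_T=O(\log T)$ almost surely. The event $E_T$ of Lemma A.8 therefore holds for all large $T$, and the Borel–Cantelli lemma gives $\widehat\sigma_T\ge c_3$ for all large $T$. Hence (3.2) holds eventually.

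(ii) Let $h:\mathbb R\to\mathbb R$ be $\bar\lambda$-Lipschitz, and let $K>0$. Put $h^{[K]}=h$ on $(-\infty,K]$ and

$$h^{[K]}(x)=\operatorname{median}\{x,\ h(K)-\bar\lambda(x-K),\ h(K)+\bar\lambda(x-K)\},\qquad x>K .$$

This function is $\bar\lambda$-Lipschitz. Because $\bar\lambda>1$, it equals $x$ on some half-line $[K',\infty)$.

The model $X_t=h^{[K]}(X_{t-1})+u_t$ is not stationary. Indeed, let $\tau$ be the first $t\ge1$ with $X_t\le K'$. An invariant law $\pi$ would be equivalent to Lebesgue measure, and Kac's formula would give $E_\pi[\tau;X_0\le K']\le1$. But with positive probability $X_0\le K'<X_1$. The chain then moves as a centered random walk until time $\tau$, so $\tau$ has infinite conditional mean.

The chains defined by $h$ and $h^{[K]}$ coincide until they exceed $K$. Letting $K\to\infty$ proves the first assertion.

For the second assertion we use a standard diagonal argument. Suppose that such tests exist, and put $\epsilon=(1-\alpha)/5$ and $h_1=0$. We construct $h_k$, stationary for odd $k$ and nonstationary for even $k$, together with sequences $T_k,K_k\uparrow\infty$.

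Given $h_k$, choose $T_k$ so that $E\phi_{T_k}$ under $h_k$ is at least $1-\epsilon$ if $k$ is odd and at most $\alpha+\epsilon$ if $k$ is even. Choose $K_k$ so that the chain exceeds $K_k$ by time $T_k$ with probability at most $\epsilon$. For odd $k$ put $h_{k+1}=h_k^{[K_k]}$. For even $k$ put $h_{k+1}(x)=h_k(\min(x,K_k))$, which is bounded and so defines a stationary model by Lemma A.1(ii).

The limit of the $h_k$ is $\bar\lambda$-Lipschitz and agrees with $h_k$ on $(-\infty,K_k]$. Under this limit, $E\phi_{T_k}\ge1-2\epsilon>\alpha$ for odd $k$ and $E\phi_{T_k}\le\alpha+2\epsilon<1$ for even $k$. It thus belongs to neither hypothesis, a contradiction. □

The threshold in (3.2) is designed for validity over the whole class. Given a bound on impulse responses, it can be raised to the order $\sqrt T$. Let $s_T$ denote either $\sigma$, when this is known, or $\widehat\sigma_T$.

**Theorem 3.2.** *Fix $0<\alpha<1$ and $1\le M<\infty$, and consider all models that satisfy Assumption 2.1 and $M(g)\le M$.*

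(i) *There are $c_*,T_0,C>0$, depending only on $p,\kappa,M$ and $\alpha$, such that the test that rejects when $T\ge T_0$ and*

$$R_T\le c_*s_T\sqrt T \tag{3.3}$$

*has level $\alpha$ for every $T$ and every initial value. Under any alternative started from its invariant law, the probability of not rejecting is at most*

$$Cv/T\quad\text{if }s_T=\sigma,\qquad\qquad Cv^{\max(1,p/2)}/T\quad\text{if }s_T=\widehat\sigma_T.$$

(ii) *For every $v\ge1$ there is an alternative with this value of $v$, started from its invariant law, against which every test that has level $\alpha$ for all initial values has power at most $\alpha+\frac12\sqrt{T/v}$. This holds even if $\sigma$ is known.*

**Proof.** (i) If $2c_*\sqrt T\ge1$, then (2.1) and (3.1) bound the size by $\frac32\exp\{-c/(2c_*M)^2\}+CT^{-2}$. This is at most $\alpha$ if we choose first $c_*$ and then $T_0$.

Under $H_1$ we may assume that $T\ge\max(v,T_0)$, since the stated bounds are otherwise trivial for large $C$. By (2.3),

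$$P_\pi(R_T>a\sqrt T)\le Cv/(a^4T)\qquad\text{for all }a>0.$$

Taking $a=c_*$ settles the case $s_T=\sigma$. For $s_T=\widehat\sigma_T$, take $a=c_*c_3$ and use Lemma A.8. It remains only to note that, by Markov's inequality and (2.2),

$$P_\pi(E_T^c)\le2P_\pi(|Z_0-\bar z|>c_3T^{1/p})\le Cv^{p/2}/T .$$

(ii) Take the Gaussian AR(1) model with coefficient $\theta=(1-1/v)^{1/2}$. Compare it with the Gaussian random walk that has the same law of $Z_0$. Both have $M(g)=1$. The Kullback–Leibler divergence is $T(1-\theta)^2v/2\le T/(2v)$, and Pinsker's inequality gives the claim. □

## 4. Examples of implementation

The constant $c_*$ in (3.3) is conservative. With one lag, its best asymptotic value can be computed.

**Example 4.1.** Let $p=1$, which is the model of Gao et al. (2009). Assumption 2.2 now says that $g$ is 1-Lipschitz. The alternatives include continuous models that follow a random walk inside a band and revert toward the band outside it. They also include $g(x)=x+\gamma x(1-e^{-\theta x^2})$ with $-1\le\gamma<0$ and $\theta>0$, studied by Kapetanios, Shin and Snell (2003).

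Let $W$ be standard Brownian motion, and let $q_\alpha$ be the $\alpha$-quantile of $\sup_{0\le s\le1}|W(s)|$. The classical formula

$$P\Big(\sup_{0\le s\le1}|W(s)|\le q\Big)=\frac4\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}\exp\left(-\frac{(2k+1)^2\pi^2}{8q^2}\right)$$

gives the following values.

| $\alpha$ | 0.01 | 0.05 | 0.10 |
|---|---|---|---|
| $q_\alpha$ | 0.505 | 0.617 | 0.696 |

**Theorem 4.1.** *Let $p=1$, and let Assumptions 2.1 and 2.2 hold.*

(i) *$H_0$ holds if and only if* (a) *$g(x)\ge x$ for all $x$, or* (b) *$g(x)\le x$ for all $x$, or* (c) *$g(x)+x$ is constant.*

(ii) *For either choice of $s_T$,*

$$\limsup_{T\to\infty}\ \sup P_z(R_T\le q_\alpha s_T\sqrt T)\le\alpha,$$

*where the supremum is over all null triples $(g,\sigma,f)$ and all $z$. For $s_T=\sigma$, the limit $\alpha$ is attained by $g(x)=\max(x,0)$ and $z=0$. Under any alternative started from its invariant law, the probability of not rejecting is at most $Cv/T$, where $C$ depends only on $\kappa$ and $\alpha$.*

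**Proof.** For a sequence $w_1,\dots,w_T$, put

$$U_T(w)=\max_{0\le s\le t\le T}\sum_{i=s+1}^tw_i .$$

In case (a), $X_t-X_s\ge\sum_{i=s+1}^tu_i$, so $R_T\ge U_T(u)$. In case (b), $R_T\ge U_T(-u)$.

In case (c), move the origin so that $g(x)=-x$. Then $(-1)^tX_t$ has increments $\tilde u_t=(-1)^tu_t$, so $U_T(\tilde u)\le2\max_t|X_t|$. The identity $X_t+X_{t-1}=u_t$ gives $2\max_t|X_t|\le R_T+\max_t|u_t|$.

Along any sequence of error laws satisfying Assumption 2.1, we have $\max_t|u_t|=O_P(\log T)$ and $T^{-1}\sum u_t^2\to_P1$, and the Lindeberg condition holds. By the invariance principle, each of $U_T(u)$, $U_T(-u)$ and $U_T(\tilde u)$, divided by $\sqrt T$, converges in law to $\sup_{s\le t\le1}\{W(t)-W(s)\}$. By Lévy's theorem this limit has the law of $\sup|W|$.

Together with (3.1), this proves the size bound over (a)–(c). It also shows that $R_T/\log T\to_P\infty$ in these cases, so they are nonstationary by Theorem 2.1(i).

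Suppose that none of (a)–(c) holds. Then the nonincreasing function $g(x)-x$ takes both signs. The nondecreasing function $g(x)+x$ is not constant, so it too takes both signs after a shift of the origin. Hence there is $\epsilon>0$ such that $|g(x)|\le|x|-\epsilon$ for large $|x|$. The function $E|y+u_1|$ is convex in $y$, and $E|y+u_1|-|y|\to0$ as $|y|\to\infty$. Therefore $E|g(x)+u_1|\le|x|-\epsilon/2$ for large $|x|$, and Lemma A.1(ii) gives $H_1$.

For $g(x)=\max(x,0)$ and $X_0=0$, we have $\max_tX_t=U_T(u)$ and $X_t\ge-|u_t|$. Thus $R_T\le U_T(u)+\max_t|u_t|$, and the limit $\alpha$ is attained. The power bound is proved as in Theorem 3.2(i). □

**Example 4.2.** With two lags, stationarity can no longer be read from $g$ alone. Let

$$X_t=\{\max(X_{t-1},X_{t-2})-1\}^++u_t .$$

Here $M(g)=1$, and without errors every path reaches zero in finite time. We have $|Z_2|\le(|Z_0|-1)^++|u_1|+|u_2|$, so Lemma A.1(ii) shows that the model is stationary when $E|u_1|<1/2$. On the other hand,

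$$X_{t+2}\ge X_t+(u_{t+1}-1)^+-1+u_{t+2},$$

so $X_t\to\infty$ when $E(u_1-1)^+>1$. The same $g$ thus belongs to $H_1$ for small $\sigma$ and to $H_0$ for large $\sigma$. The tests of Section 3 apply without knowledge of where the change occurs.

## 5. Conclusion and extensions

Under Assumption 2.1, the absence of explosive roots makes problem (1.2) testable, and no weaker bound on the joint spectral radius does. With bounded impulse responses, the argument also covers vector models.

**Theorem 5.1.** *Let $X_t$ in (1.1) take values in $\mathbb R^d$, and define $M(g)$ using block companion matrices. Suppose that $M(g)\le M<\infty$ and that Assumption 2.1(i) holds with identity covariance matrix. Suppose also that $\varepsilon_1$ has a density $f$ such that $\sqrt f$ is weakly differentiable and $4\int\|\nabla\sqrt f\|_2^2\le\kappa$. Let $v$ be the largest stationary variance of a coordinate of $X_t/\sigma$. Then the conclusions of Theorems 2.1 and 2.3 hold, as does Theorem 3.2(i) with $s_T=\sigma$. The constants may now depend on $d$, and $c_g$ depends only on $d,p,\kappa$ and $M$.*

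**Proof.** The proofs of Lemmas A.1–A.3, A.6 and A.7 use only (A.1), (A.2), the Lipschitz constant of $g$, the exponential moment, and the bound on the Hellinger distance between shifts of $f$. The Lipschitz constant is now at most $M$, and the Hellinger bound holds with $\kappa d$ in place of $\kappa$. These lemmas therefore remain valid. Lemma A.3 with $m=\lceil Kr^2\rceil$ and $K$ large gives Theorem 2.1(ii). The other statements follow from this bound and Lemmas A.6 and A.7 as before. □

Several questions remain open. We do not know the smallest exponent that can replace 6 in (2.1), or whether the order $v$ is attainable with unknown $\sigma$ when $p\ge3$. Lemma A.4 uses the scalar structure, so Theorem 5.1 does not cover vector models with $M(g)=\infty$. Heavy tails and conditional heteroskedasticity are not treated here.

## APPENDIX

Throughout, $\sigma=1$ and Assumptions 2.1 and 2.2 hold. Constants depend only on $p$ and $\kappa$, except in Lemmas A.6 and A.7, where they may also depend on $M$.

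Put $G(z)=(g(z),z_1,\dots,z_{p-1})'$ and $\iota=(1,0,\dots,0)'$, so that $Z_t=G(Z_{t-1})+\varepsilon_t\iota$. Let $\Phi_{s,t}$ be the random map that takes the state at time $s$ to the state at time $t$. For all $x$ and $y$ there is $a\in\mathcal D$ with $G(x)-G(y)=A(a)(x-y)$, as one sees by mollifying $g$.

When $M(g)\le M<\infty$, let $\|x\|$ be the supremum of $|A(a^{(n)})\cdots A(a^{(1)})x|$ over all $n\ge0$ and $a^{(i)}\in\mathcal D$. This is a norm that no $A(a)$ expands. Hence

$$|x|\le\|x\|\le M|x|,\qquad\|\Phi_{s,t}(x)-\Phi_{s,t}(y)\|\le\|x-y\| . \tag{A.1}$$

Changing one error by $b$ thus moves each later state by at most $M|b|$ in this norm. If $F$ is 1-Lipschitz for $\|\cdot\|$, revealing the errors one at a time gives

$$F(\Phi_{s,t}(x))-EF(\Phi_{s,t}(x))=\sum_{i=s+1}^t\xi_i,\qquad|\xi_i|\le M(|\varepsilon_i|+E|\varepsilon_i|), \tag{A.2}$$

where the $\xi_i$ are martingale differences.

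The first lemma records two standard facts.

**Lemma A.1.** (i) *Suppose that two laws on $\mathbb R^n$ have successive conditional densities that are shifts of $f$, and that for every history the two shifts differ by at most $b$. Then their total variation distance is at most $b\sqrt{\kappa n}/2$.*

(ii) *Let $V\ge0$ be continuous, let $\mathcal K$ be compact, and let $\epsilon,b>0$ and $n\ge1$. Suppose that for each $x$ there is a stopping time $1\le\tau(x)\le n$, depending measurably on $x$, such that*

$$E_xV(Z_{\tau(x)})\le V(x)-\epsilon+b1_{\mathcal K}(x).$$

*Then the model is stationary.*

**Proof.** (i) Assumption 2.1(ii) gives $\int\{\sqrt{f(x-a)}-\sqrt{f(x)}\}^2dx\le\kappa a^2/4$. Each pair of conditional laws therefore has Hellinger affinity at least $1-\kappa b^2/8$. Integrating out the coordinates from last to first, we find that the joint affinity $H$ is at least $1-n\kappa b^2/8$. Finally, $d_{TV}\le\sqrt{2(1-H)}$.

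(ii) Applying the stopping rule $k$ times in succession gives

$$k\epsilon\le V(x)+b\sum_{t<kn}P_x(Z_t\in\mathcal K).$$

The averages $N^{-1}\sum_{t<N}P^t(x,\cdot)$ therefore have a nonzero vague limit point $\pi_0$. The kernel maps bounded continuous functions to continuous functions, so $\pi_0P\le\pi_0$. Both sides have the same finite mass, so $\pi_0$ is invariant. □

Next we steer one solution toward another. Let $M(g)\le M<\infty$, and fix $x,z$ and $\delta>0$. Put $W_k=\Phi_{0,kp}(x)$, $Y_0=z$ and

$$Y_{k+1}=\Phi_{kp,(k+1)p}(Y_k+w_k),\qquad w_k=\min\left\{1,\frac{\delta}{\|W_k-Y_k\|}\right\}(W_k-Y_k),$$

with $w_k=0$ if $W_k=Y_k$.

**Lemma A.2.** *We have $\|W_k-Y_k\|\le(\|x-z\|-k\delta)^+$. There is $C_1\ge1$ such that the law of $(Y_1,\dots,Y_m)$ is within total variation distance $C_1\delta\sqrt m$ of the law of $(Z_p,Z_{2p},\dots,Z_{mp})$ under $P_z$. In particular,*

$$d_{TV}(P^{mp}(x,\cdot),P^{mp}(z,\cdot))\le C_1\|x-z\|/\sqrt m . \tag{A.3}$$

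**Proof.** Adding $w_k$ reduces the distance to $W_k$ by $\delta$ or to zero, and by (A.1) the following $p$ steps do not increase it. This proves the first claim.

List the $mp$ coordinates of $Y_1,\dots,Y_m$ in time order. By induction, the errors up to time $kp$, and hence $w_k$, are functions of $Y_1,\dots,Y_k$. Given its predecessors, each coordinate therefore has a shift of $f$ as its density. Since $|w_k|\le\|w_k\|\le\delta$, this shift differs by at most $L\delta$ from the one that (1.1) assigns to the same history. Lemma A.1(i) proves the second claim.

If $\delta=\|x-z\|/m$, then $Y_m=W_m$, which gives (A.3). □

The next lemma is the finite-time criterion for stationarity.

**Lemma A.3.** *There is a constant $C_2$ with the following property. Let $M(g)\le M<\infty$, $r\ge1$ and*

$$\sqrt m\ge C_2M(r+\log m). \tag{A.4}$$

*If $P_z(R_{mp}\le r)\ge2/3$ for a single $z$, then the model is stationary.*

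**Proof.** Fix any $x$, and use the construction above with $\delta=1/(6C_1\sqrt m)$. Let $\nu$ be the first $k\le m$ with $|Y_k-z|>r$, and let $\nu=m$ if there is none. Then $p\nu$ is a stopping time for the errors, with values in $[p,mp]$.

On the event $\{R_{mp}\le r\}$, the chain started at $z$ stays within distance $r$ of $z$. Lemma A.2 therefore gives $P(\nu=m)\ge2/3-1/6$, and so

$$\delta E\nu\ge\sqrt m/(12C_1). \tag{A.5}$$

We next bound the overshoot. Since $P(|\varepsilon_1|\le3\kappa)>1/3$, the events $\{|\varepsilon_1|\le3\kappa\}$ and $\{R_{mp}\le r\}$ intersect. Hence $|G(z)-z|\le r+3\kappa$, and for every $y$,

$$|G(y)+\varepsilon_t\iota-z|\le L|y-z|+r+3\kappa+|\varepsilon_t| .$$

Apply this $p$ times, starting from $Y_{\nu-1}+w_{\nu-1}$, which is within $r+1$ of $z$. Since $E\max_{t\le mp}|\varepsilon_t|\le\kappa\log(2mp)$, we obtain

$$E|Y_\nu-z|\le C(r+\log m). \tag{A.6}$$

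By Lemma A.2 and (A.1),

$$\|W_\nu-z\|\le(\|x-z\|-\nu\delta)^++M|Y_\nu-z| .$$

If $\|x-z\|\ge m\delta$ and $C_2$ is large, (A.4)–(A.6) yield $E\|W_\nu-z\|\le\|x-z\|-1$. For the remaining $x$, this expectation is bounded uniformly. Now $W_\nu$ is the state at time $p\nu$ of the original chain started at $x$. Lemma A.1(ii) thus applies with $V(x)=\|x-z\|$. □

**Lemma A.4.** *If $\mu(g)>0$, then $M(g)\le C/\mu(g)$.*

**Proof.** Let $|D_0|\le1$ and $D_t=A(a^{(t)})D_{t-1}$ for $t\ge1$, with arbitrary $a^{(t)}\in\mathcal D$. Write $D_t=(x_t,\dots,x_{t-p+1})'$ and set $x_t=0$ for $t\le-p$. We must show that $|x_t|\le C/\mu(g)$ for all $t$. Let $B$ be the lag operator.

*Step 1.* We show that

$$|\chi_a(B)x_t|\le C\qquad\text{for all }a\in\mathcal D\text{ and all integers }t. \tag{A.7}$$

This is clear for $t\le0$. For $0<\theta<1$, let $\|y\|_\theta$ be the supremum of $\theta^n|A_n\cdots A_1y|$ over all $n\ge0$ and all $A_i$ of the form $A(a)$ with $a\in\mathcal D$. Since $\lambda(g)\le1$, this is a finite norm, and $\|A(a)y\|_\theta\le\theta^{-1}\|y\|_\theta$.

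The vectors $\iota,A(a)\iota,\dots,A(a)^{p-1}\iota$ are the columns of a triangular matrix with unit diagonal and entries bounded by $L^p$. Expanding $D_0$ in this basis gives $\|D_0\|_\theta\le C\theta^{-p}\|\iota\|_\theta$.

Two companion matrices differ only in their first row. For $t\ge1$, therefore,

$$\{A(a^{(t)})-A(a)\}D_{t-1}=(\chi_a(B)x_t)\,\iota .$$

Taking norms gives

$$|\chi_a(B)x_t|\,\|\iota\|_\theta\le2\theta^{-t}\|D_0\|_\theta\le C\theta^{-t-p}\|\iota\|_\theta .$$

Cancel $\|\iota\|_\theta$ and let $\theta\uparrow1$ to obtain (A.7).

*Step 2.* The polynomials $\chi_a$, $a\in\mathcal D$, span a real vector space of dimension $k\le p+1$. Choose $\chi_1,\dots,\chi_k$ among them to maximize the absolute determinant in a fixed basis of this space. By Cramer's rule, every $\chi_a$ is a combination of these with coefficients in $[-1,1]$. On the unit circle, (2.4) then gives

$$\sum_{i=1}^k|\chi_i|^2\ge\mu(g)^2/(p+1).$$

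By the Fejér–Riesz theorem, the left side equals $|q|^2$ for a polynomial $q$ of degree at most $p$ with no zeros in the closed unit disc. Hence, on the circle,

$$1=\sum_{i=1}^k\psi_i\chi_i,\qquad\psi_i=\frac1q\cdot\overline{\left(\frac{\chi_i}{q}\right)} . \tag{A.8}$$

*Step 3.* Let $F$ be $1/q$ or $\chi_i/q$, with Taylor coefficients $F_j$, and let $\|F\|_\infty$ be its maximum modulus on the circle. Hardy's inequality for analytic functions, applied to $F'$, states that

$$\sum_{j\ge1}|F_j|\le\frac12\int_0^{2\pi}|F'(e^{\mathrm i\omega})|\,d\omega .$$

On the circle, $\operatorname{Re}F$ and $\operatorname{Im}F$ are ratios of real trigonometric polynomials of degree at most $p$. Each is either constant or takes every value at most $2p$ times, so each has total variation at most $4p\|F\|_\infty$. The integral is thus at most $8p\|F\|_\infty$ [compare Spijker (1991)], and $\sum_{j\ge0}|F_j|\le(1+4p)\|F\|_\infty$.

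Since $|1/q|\le\sqrt{p+1}/\mu(g)$ and $|\chi_i/q|\le1$, the Fourier coefficients of $\psi_i$ have absolute sum at most $C/\mu(g)$. They decay geometrically in both directions, while $x_t$ grows subexponentially. We may therefore apply (A.8) as an identity between two-sided filters:

$$x_t=\sum_{i=1}^k\psi_i(B)\{\chi_i(B)x_t\}.$$

The lemma now follows from (A.7). □

**Lemma A.5.** *Let $K_0=81p^2L^2\kappa$, $r\ge1$ and $n=\lceil K_0r^2\rceil$. If $\mu(g)\le1/n$, then $P_z(|X_n-X_0|\le r)\le2/3$ for all $z$.*

**Proof.** Let $\zeta$ attain the minimum in (2.4). Put $\beta=3r/n$ and $d_t=\beta t^+\operatorname{Re}\zeta^{n-t}$, so that $d_t=0$ for $t\le0$ and $d_n=3r$. For $p\le t\le n$ and $a\in\mathcal D$,

$$\chi_a(B)d_t=\beta\operatorname{Re}\left[\zeta^{n-t}\Big\{t\chi_a(\zeta)+\sum_{j=1}^pja_j\zeta^j\Big\}\right].$$

Thus $|\chi_a(B)d_t|\le2pL\beta$. The same bound holds directly for $1\le t<p$.

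Let $\tilde X_t=X_t+d_t$, with state vector $\tilde Z_t$. Its conditional mean given the past is $g(\tilde Z_{t-1})+\chi_a(B)d_t$ for some $a\in\mathcal D$. By Lemma A.1(i), the laws of $X$ and $\tilde X$ up to time $n$ are within total variation distance $3pLr\sqrt{\kappa/n}\le1/3$.

The events $\{|X_n-X_0|\le r\}$ and $\{|\tilde X_n-X_0|\le r\}$ are disjoint, and their probabilities differ by at most $1/3$. The first therefore has probability at most $2/3$. □

**Lemma A.6.** *Let $M(g)\le M<\infty$, and let $\pi$ be an invariant law. There are constants $\eta\in(0,1/6]$ and $c,C>0$ such that, whenever $s\ge1$ and $\pi\{x:|x-z|>s\}\le\eta$,*

$$\int e^{c|x-z|/s}\,\pi(dx)\le C,\qquad d_{TV}(P^t(x,\cdot),\pi)\le Ce^{C|x-z|/s-ct/s^2}\quad\text{for all }x,t.$$

**Proof.** For a constant $K$ to be chosen, put

$$m=\lceil Ks^2\rceil,\qquad n=mp,\qquad\rho=\sqrt m/(4C_1),\qquad U_x=\|\Phi_{0,n}(x)-z\| .$$

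By (A.2) and Assumption 2.1(i),

$$\operatorname{var}(U_x)\le Cn,\qquad Ee^{\theta(U_x-EU_x)}\le e^{C\theta^2n}\quad\text{for }0\le\theta\le1/(2\kappa M). \tag{A.9}$$

Integrating (A.3) against $\pi$ gives

$$d_{TV}(P^n(z,\cdot),\pi)\le\eta+C_1Ms/\sqrt m\le2\eta$$

for large $K$. Hence $P(U_z>Ms)\le3\eta\le1/2$. By the Cauchy–Schwarz inequality,

$$(EU_z-Ms)P(U_z\le Ms)\le E[U_z-EU_z;\,U_z>Ms]\le C\sqrt{\eta n}.$$

Choosing $\eta$ small and then $K$ large, we obtain $EU_z\le\rho/8$ and $\rho\ge1$.

If $\|y-z\|\le\rho$, then $U_y\le U_z+\rho$ by (A.1). By (A.3), the laws of $U_y$ and $U_z$ are within total variation distance $1/4$. Therefore

$$EU_y=E\min(U_y,\rho)+E(U_y-\rho)^+\le(EU_z+\rho/4)+EU_z\le\rho/2 .$$

If $\|x-z\|>\rho$, compare $x$ with the point $y$ on the segment from $z$ to $x$ for which $\|y-z\|=\rho$. Since $U_x\le U_y+\|x-y\|$, we conclude that

$$EU_x\le\max(\|x-z\|,\rho)-\rho/2\qquad\text{for all }x .$$

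Let $V(x)=\exp(\gamma\|x-z\|/\rho)$. The ratio $n/\rho^2$ is a constant, so for a small constant $\gamma>0$, (A.9) gives $P^nV\le e^{-\gamma/4}V+e^\gamma$. Thus

$$P^{jn}V\le e^{-j\gamma/4}V+b,\qquad\text{where }b=e^\gamma/(1-e^{-\gamma/4}).$$

Invariance gives $\int\min(V,N)\,d\pi\le\int\min(e^{-j\gamma/4}V+b,N)\,d\pi$. Letting $j\to\infty$ and then $N\to\infty$ yields $\int V\,d\pi\le b$, which is the first claim.

For the second claim we follow Hairer and Mattingly (2011). Put $S(x,y)=\{V(x)+V(y)\}/(8b)$. If $S(x,y)\le1$, then $\|x-y\|\le C\rho$. By (A.3), there is a constant integer $j$ such that $e^{-j\gamma/4}\le1/4$ and

$$d_{TV}(P^{jn}(x,\cdot),P^{jn}(y,\cdot))\le1/2\qquad\text{whenever }S(x,y)\le1 .$$

Let $\varrho(x,y)=1\{x\ne y\}\{1+S(x,y)\}$, and couple these two laws maximally. The expected value of $\varrho$ after one such step is at most $3/4+S/4$ if $S\le1$, and at most $5/4+S/4$ if $S>1$. It is zero if $x=y$. In every case it is at most $\frac34\varrho(x,y)$.

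Iterating, with $y$ drawn from $\pi$, gives $d_{TV}(P^{kjn}(x,\cdot),\pi)\le2(3/4)^kV(x)$. The claim follows because the distance to $\pi$ is nonincreasing in time. □

**Lemma A.7.** *Under the conditions of Lemma A.6, $E_\pi R_T^4\le Cs^2(T+s^2)$.*

**Proof.** Let $Z$ and $\tilde Z$ be independent stationary solutions, with random maps $\Phi$ and $\tilde\Phi$, and put $H_t=\|Z_t-\tilde Z_t\|$. By Lemma A.6, $EH_0^4\le Cs^4$. For $i<t$, (A.1) gives

$$H_t-H_i\le\|\Phi_{i,t}(\tilde Z_i)-\tilde\Phi_{i,t}(\tilde Z_i)\| .$$

Given $\tilde Z_i$, the two vectors on the right have the same mean. Applying (A.2) and Burkholder's inequality to each coordinate, we get $E\{(H_t-H_i)^+\}^4\le C(t-i)^2$.

Choose $k$ with $s^2\le2^k<2s^2$. Every interval $[0,t]$ with $t\le2^k$ is a union of consecutive dyadic intervals, at most one of each length. Minkowski's inequality gives

$$\Big(E\max_{t\le2^k}H_t^4\Big)^{1/4}\le Cs+C\sum_{j=0}^k2^{(k-j)/4}2^{j/2}\le C's .$$

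Summing over $\lceil T/2^k\rceil$ blocks yields $E\max_{t\le T}H_t^4\le Cs^2(T+s^2)$. Finally, by Jensen's inequality,

$$R_T\le2\max_{t\le T}\|Z_t-\bar z\|\le2E\Big[\max_{t\le T}H_t\,\Big|\,Z\Big].$$

Taking fourth moments completes the proof. □

**Lemma A.8.** *There are constants $c_3,c,C>0$ with the following property. Let $E_T$ be the event that at least half of $Z_0,\dots,Z_{T-1}$ lie in some ball of radius $c_3T^{1/p}$. Then, for every initial law,*

$$P(E_T\cap\{\widehat\sigma_T<c_3\})\le Ce^{-cT}.$$

**Proof.** Put $b=1/(8\sqrt\kappa)$, and partition $\mathbb R^p$ into cubes of side $b/L$. Call $t\le T$ a *return* if $Z_{t-1}$ is the second, fourth, sixth, … visit to its cube. In that case let $Z_{t'-1}$ be the preceding visit. The pairs $\{t',t\}$ are disjoint.

If $c_3$ is small and $T$ is large, a ball of radius $c_3T^{1/p}$ meets at most $T/4$ cubes. On $E_T$ there are then at least $T/8$ returns.

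Call a return *good* if $|\varepsilon_t-\varepsilon_{t'}|>4b$. Whether $t$ is a return, and the value of $\varepsilon_{t'}$, are determined at time $t-1$. Since $\sup f\le\frac12\int|f'|\le\sqrt\kappa/2$, each return is good with conditional probability at least $1/2$. By Azuma's inequality, the probability that $E_T$ holds with fewer than $T/32$ good returns is at most $e^{-cT}$.

For any $L$-Lipschitz $h$, the function $g-h$ varies by at most $2b$ on each cube. At a good return, the residuals of $h$ at $t$ and $t'$ therefore differ by at least $2b$, and their squares sum to at least $2b^2$. With at least $T/32$ good returns, we have $\widehat\sigma_T^2\ge b^2/16$. It suffices to take $c_3\le b/4$. □
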